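\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\begin{document}

\title{Hard Phases for Fixed Teacher Rules in the Thermodynamic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well an arbitrary algorithm with bounded running time can learn a teacher rule from Gaussian patterns, when the dimension $N$ grows while the rule, the noise and the number $\alpha$ of examples per dimension stay fixed. We assume the standard conjecture that sparse parities with noise cannot be learned in time $N^C$ with $C$ independent of the sparsity. For every $C$ we obtain explicit noisy periodic rules of frequency $\omega$ that exhaustive search learns at $\alpha=O(\log\omega)$, but that no algorithm running in time $N^C$ learns until $\alpha=\exp(\Omega(\omega^2))$. Earlier reductions required a frequency that diverges with $N$. Under a stronger assumption on parities, every trigonometric rule with enough vanishing moments is hard at a constant noise level, whatever the number of examples.
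\end{abstract}

\maketitle

\section{Introduction}

A student that learns from examples is judged by its learning curve, the generalization error $\epsilon_g$ as a function of the size $M$ of the training set. Statistical Mechanics computes this curve for Gaussian patterns in $\mathbb{R}^N$ whose labels depend on one direction, the teacher's vector. It does so in the thermodynamic limit, where $N\to\infty$ with the rule and $\alpha=M/N$ fixed. For many rules it predicts a {\it hard phase}: a range of $\alpha$ in which the examples determine the teacher, but no efficient algorithm finds it~\cite{BKMMZ}.

An extreme instance appears in the study of soft margin classifiers by Risau-Gusman and Gordon~\cite{RG}. If the average stability of the patterns along the teacher vanishes, as it does for the reversed wedge of critical width, these classifiers learn nothing at any $\alpha$. The authors suggested that other cost functions might recover the teacher from the higher odd moments of the stabilities. Behind this suggestion lies a question about all algorithms. Can information that sits only in the high moments be extracted efficiently at finite $\alpha$?

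The answer is negative for several classes of algorithms. If the first informative moment has order $k$, called the {\it generative exponent}, statistical queries and low-degree polynomial tests need about $N^{k/2}$ examples~\cite{DPLB}; see~\cite{DKS} for the unsupervised problem. Message passing is optimal among first-order methods~\cite{CMW}, and its optimality among polynomials has recently been extended to degree $o(N)$ in related models~\cite{FJSW}.

A statement about every algorithm calls for a reduction from a problem that is believed to be hard. The known reductions do not reach the thermodynamic limit. Lattice assumptions give hardness for periodic rules whose frequency grows like $\sqrt N$~\cite{BRST,SZB}. With sparse secrets the frequency can be lowered almost to $\sqrt{\log N}$~\cite{GVV,Tiegel,DKR}, but it must still diverge, because all $NM$ components of the patterns have to be made Gaussian at once. Reductions from planted clique treat sparse teachers, and lose logarithmic factors~\cite{BB,LBP}. Klivans and Kothari~\cite{KK} start from sparse parities and do work at constant parameters. Their labels, however, are only correlated with a function of one direction, and are not generated by one. To our knowledge, no such reduction was known for any rule that is independent of $N$.

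In this paper we give two. The first starts from the usual sparse parity problem, and establishes a hard phase of arbitrarily large width. Its key step is that the error of an approximate reduction can be hidden, statistically, in the directions orthogonal to the teacher. The second starts from a stronger assumption, and removes the error altogether through an algebraic identity. The model and the tools are presented in section~\ref{sec:approach}, and the two results in section~\ref{sec:curves}. In section~\ref{sec:opt} we deduce that efficient learning of Lipschitz rules needs exponentially more examples than exhaustive search. Section~\ref{sec:disc} discusses the mechanism and its limits. The longer proofs are in the Appendix.

\section{Reduction approach}
\label{sec:approach}

The patterns ${\bf x}\in\mathbb{R}^N$ have independent standard Gaussian components, and the teacher ${\bf w}$ is uniform on the unit sphere. A {\it rule} is a function $p:\mathbb{R}\to[-1,1]$. It produces a label $\tau=\pm1$ with bias
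\begin{equation}
\E[\tau\,|\,{\bf x}]=p(z),\qquad z={\bf w}\cdot{\bf x}.
\end{equation}
For $p=cf$ this is the teacher $\tau={\rm sign}(f(z)+\xi)$, with noise $\xi$ uniform on $[-1/c,1/c]$. The moments of the rule are $p_r=\E[p(z)\He_r(z)]$, where $\He_r$ are the monic Hermite polynomials. In particular $p_1$ is the average stability. We call the rule {\it flat to order $k$} if $p_r=0$ for $0\le r<k$.

A {\it learner} is any randomized algorithm that knows $p$ and receives $M$ independent examples. It returns a unit vector $\hat{\bf w}$, with overlap $R=\hat{\bf w}\cdot{\bf w}$, or a classifier of any form, with generalization error $\epsilon_g$. Its running time includes one evaluation of the classifier. As usual, real arithmetic, Gaussian draws and the elementary functions needed below are counted at unit cost.

A {\it test} has to tell a training set from one whose labels are independent fair coins. Its {\it advantage} is the difference between its acceptance probabilities in the two cases. A problem is {\it $C$-hard} if every test running in time $O(N^C)$ has advantage $o(1)$. The following standard observation is proved in the Appendix.

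\medskip
\noindent{\bf Lemma 1.} {\it Fix a nonconstant rule and $\rho>0$. Suppose that a learner with $M$ examples and time $O(N^C)$, $C\ge1$, achieves $|R|\ge\rho$ or $\epsilon_g\le1/2-\rho$ with probability $\pi_N$. Then a test with $M+\lceil\log N\rceil$ examples and time $O(N^{C+1})$ has advantage at least $\pi_N-o(1)$.}
\medskip

We start from two Boolean problems. In the {\it sparse parity} problem ${\rm PAR}(K,\eta)$, a set $S$ of $K$ coordinates is chosen at random and hidden. An example is a uniform ${\bf b}\in\{\pm1\}^N$ with a label of bias $\eta\prod_{i\in S}b_i$, where $0<\eta<1$.

\medskip
\noindent{\bf Hypothesis A.} {\it For every $C$ there are $K$ and $\eta$ such that ${\rm PAR}(K,\eta)$ is $C$-hard.}
\medskip

This is a weak form of the usual conjecture that the problem takes time $N^{\Omega(K)}$~\cite{FGKP,KK}, as all known algorithms do~\cite{Valiant}. Testing is as hard as finding $S$, up to a factor $N\log N$. Indeed, redrawing the bit $b_i$ makes the labels independent of the inputs exactly when $i\in S$.

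In the {\it sub-parity} problem ${\rm SUB}(k,\eta)$, with $k$ odd, the input has $k$ blocks of $n$ bits, and one random index $i_j$ is hidden in each block $j$. Every example comes with a uniformly random set $T\subset\{1,\dots,k\}$ of size $|T|>k/2$, which is revealed. Its label has bias $\eta\prod_{j\in T}b_{j,i_j}$. Time is measured in powers of $n$.

\medskip
\noindent{\bf Hypothesis B.} {\it For every $C$ there are $k$ and $\eta$ such that ${\rm SUB}(k,\eta)$ is $C$-hard.}
\medskip

Hypothesis B implies A, and is not a standard assumption. It is an instance of the belief that a noisy function of a few hidden bits is as hard as its smallest parity; see~\cite{MOS,FGKP} for background on this problem.

Bits are turned into Gaussian variables by a variant of the lifting of~\cite{KK}. Let $\varphi$ be the standard Gaussian density, and let $h_i:\mathbb{R}\to[-1,1]$ have Gaussian mean zero. Given uniform bits $b_i$, draw the $x_i$ independently with densities $\varphi(x)(1+b_ih_i(x))$, by rejection sampling. Averaging over the bits shows that ${\bf x}$ is exactly standard Gaussian. Given ${\bf x}$, the bits are independent with means $h_i(x_i)$. Hence a label's bias is transformed as
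\begin{equation}
\label{eq.lift}
\eta\prod_{i\in S}b_i\ \longmapsto\ \eta\prod_{i\in S}h_i(x_i),
\end{equation}
while fair labels stay fair and independent of ${\bf x}$. We may also choose the $h_i$ at random, since ${\bf x}$ is independent of that choice, and we may reduce any bias by flipping labels.

In this way one obtains labels that depend on several directions. The next lemma says when they can pass for labels that depend on only one.

\medskip
\noindent{\bf Lemma 2.} {\it Let $2\le K\le N$, and let $F:\mathbb{R}^K\to[-1/2,1/2]$ be invariant under permutations of its arguments. For standard Gaussian arguments put
\[
z=K^{-1/2}\textstyle\sum_ix_i,\qquad p(z)=\E[F\,|\,z],\qquad \delta=\E(F-p)^2 .
\]
Let $U$ be a uniformly random $N\times K$ matrix with orthonormal columns. A set of $M=\alpha N$ examples with bias $F(U^T{\bf x})$ is within total variation distance $3K\sqrt{\alpha\delta}$ of a training set of the rule $p$.}
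\medskip

Comparing the examples one at a time would give a bound of order $\sqrt{M\delta}$. Lemma 2 replaces $M$ by $M/N$, and this is what allows the rule to be independent of $N$.

\section{Learning curves}
\label{sec:curves}

\subsection{The balanced sine rule}

For an integer $K\ge3$ and a frequency $\omega\ge1$, consider
\begin{equation}
\label{eq.f}
f_{K,\omega}(z)=\sum_{j=1}^K(-1)^{K-j}\binom Kj\,
e^{-\frac{\omega^2}{2}\left(1-j^2/K^2\right)}\sin\frac{j\omega z}{K}.
\end{equation}
The last term is $\sin\omega z$, and the others are exponentially small. With $\Delta=2^Ke^{-\omega^2/2K}$,
\begin{equation}
\label{eq.close}
|f_{K,\omega}(z)-\sin\omega z|\le\Delta,\qquad |f'_{K,\omega}(z)|\le\omega(1+\Delta).
\end{equation}
The small terms balance the moments, much as the critical width balances the reversed wedge. From $\E[e^{i\nu z}\He_r(z)]=(i\nu)^re^{-\nu^2/2}$ we get
\[
\E[f_{K,\omega}\He_r]=e^{-\omega^2/2}\Big(\frac\omega K\Big)^r\sin\frac{\pi r}2\,
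\sum_{j=0}^K(-1)^{K-j}\binom Kj j^r .
\]
The sum vanishes for $r<K$ and equals $K!$ for $r=K$. Thus the rule is flat to order $K$. For odd $K$, the $K$-th moment is the first that carries information.

\medskip
\noindent{\bf Theorem 1.} {\it Let $p=cf_{K,\omega}$ with $0<c\le\eta4^{-K}$.

(a) For all $N\ge K$ and $M=\alpha N$ there is a randomized map, running in time $O(N^3+MN^2)$, with the following properties. It turns $M$ examples of ${\rm PAR}(K,\eta)$ into a set within total variation distance $2\sqrt\alpha\,e^{-\omega^2/2K}$ of a training set of $p$. It turns examples with fair labels into Gaussian patterns with fair labels.

(b) Suppose that ${\rm PAR}(K,\eta)$ is $(C+1)$-hard, with $C\ge2$. For all fixed $\alpha$ and $\rho>0$, every learner running in time $O(N^C)$ satisfies
\begin{equation}
\label{eq.main}
\limsup_{N\to\infty}\ \mathbb{P}\left(|R|\ge\rho\ \ {\rm or}\ \ \epsilon_g\le\tfrac12-\rho\right)\le2\sqrt\alpha\;e^{-\omega^2/2K}.
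\end{equation}

(c) Let $0<\varepsilon\le1$, $\Delta\le\varepsilon/40$ and $\alpha\ge10^3(c\varepsilon)^{-2}\log(5\omega/\sqrt\varepsilon)$. With probability tending to one, exhaustive search achieves $1-R\le\varepsilon/\omega^2$ and a generalization error within $3c\sqrt\varepsilon$ of the smallest possible one.}
\medskip

Under Hypothesis A, given $C$ we can fix $K$ and $c$ once and for all and then increase $\omega$. The teacher is determined almost exactly as soon as $\alpha$ exceeds a constant times $\log\omega$. Yet as long as $\alpha\ll e^{\omega^2/K}$, every algorithm running in time $N^C$ fails to beat random guessing, except with the small probability in (\ref{eq.main}).

To prove (a), put $\sigma=\omega/\sqrt K$ and
\[
\psi(x)=\tfrac12\left(e^{i\sigma x}-e^{-\sigma^2/2}\right).
\]
This function has mean zero and modulus at most one. For each example draw an angle $\vartheta$ uniformly in $[0,2\pi)$, and apply (\ref{eq.lift}) with $h_i={\rm Re}(e^{i\vartheta}\psi)$ for all $i$. Then multiply the label by a random sign of mean $-\sin K\vartheta$. Expand
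\[
\prod_{i\in S}h_i(x_i)=2^{-K}\prod_{i\in S}\left(e^{i\vartheta}\psi(x_i)+e^{-i\vartheta}\bar\psi(x_i)\right).
\]
Only the terms in $e^{\pm iK\vartheta}$ survive the average against $-\sin K\vartheta$, and they give $2^{-K}\,{\rm Im}\prod_{i\in S}\psi(x_i)$. After further flips of the label, the bias is $cF$, with
\begin{equation}
\label{eq.F}
F={\rm Im}\prod_{i\in S}\left(e^{i\sigma x_i}-e^{-\sigma^2/2}\right).
\end{equation}
Finally, apply one uniformly random rotation to all the patterns. The procedure does not use $S$, and fair labels remain fair.

Let $z=K^{-1/2}\sum_{i\in S}x_i$. Given $z$, a sum of $j$ of these coordinates is Gaussian, with mean $jz/\sqrt K$ and variance $j-j^2/K$. Expanding the product (\ref{eq.F}) therefore gives exactly
\[
\E[F\,|\,z]=f_{K,\omega}(z).
\]
The same expansion gives $|F-\sin\omega z|\le\Delta$. A conditional expectation is the best approximation in mean square, so $\E(F-f_{K,\omega})^2\le\Delta^2$. Moreover $F$ is symmetric, and $|cF|\le2^{-K}$. Lemma 2, applied to $cF$, bounds the distance by
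\[
3K\sqrt\alpha\,c\Delta\le3K2^{-K}\sqrt\alpha\,e^{-\omega^2/2K}\le2\sqrt\alpha\,e^{-\omega^2/2K}.
\]
This proves (a).

If (\ref{eq.main}) failed, Lemma 1 and the map just built would give a test for ${\rm PAR}(K,\eta)$, running in time $O(N^{C+1})$, whose advantage does not tend to zero. This proves (b). Part (c) is proved in the Appendix.

\subsection{Trigonometric rules}

We now consider any nonzero real trigonometric polynomial
\begin{equation}
\label{eq.trig}
f(z)=\sum_{|j|\le D}f_j\,e^{ij\nu z},\qquad\nu>0,
\end{equation}
that is flat to order $k$, with $k\ge3$ odd. Its frequencies need not be large, and we put no bound on the number of examples.

\medskip
\noindent{\bf Theorem 2.} {\it There is $c_0=c_0(f,k,\eta)>0$ such that the following holds for $0<c\le c_0$. Any test for the rule $cf$ in dimension $N$, using $M$ examples, yields a test for ${\rm SUB}(k,\eta)$ with $n=\lfloor(N-1)/k\rfloor$. The new test uses $M$ examples and additional time $O(N^3+MN^2)$, and has at least half the advantage.

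In particular, if ${\rm SUB}(k,\eta)$ is $(C+2)$-hard, with $C\ge1$, then every learner running in time $O(N^C)$ has $R\to0$ and $\epsilon_g\ge1/2-o(1)$ in probability, whatever the number of examples.}
\medskip

These rules are all learnable at finite $\alpha$ if time is unlimited. With enough examples, a rule of generative exponent $k$ is learnable in time $N^{O(k)}$~\cite{DPLB}. So if the sub-parity problem takes time $n^{\Omega(k)}$, the complexity of these rules is $N^{\Theta(k)}$.

The proof rests on an exact splitting of $f$ into two parts, each made of large parities, in two different bases.

\medskip
\noindent{\bf Lemma 3.} {\it There is an orthonormal basis ${\bf e}_0,\dots,{\bf e}_{k-1}$ of $\mathbb{R}^k$ such that, with $z={\bf e}_0\cdot{\bf x}$ and $t_j={\bf e}_j\cdot{\bf x}$, we have $f(z)=F+G$ identically, where
\begin{equation}
\label{eq.split}
F=\sum_l a_l\prod_{i\in T_l}h_{li}(x_i),\qquad
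G=\sum_l b_l(z)\prod_{j\in T'_l}h'_{lj}(t_j).
\end{equation}
The sums are finite. The sets $T_l\subset\{1,\dots,k\}$ and $T'_l\subset\{1,\dots,k-1\}$ have more than $k/2$ elements. The $a_l$ are real constants, the $b_l$ are bounded real functions, and the $h_{li},h'_{lj}$ are bounded real functions of Gaussian mean zero.}
\medskip

To prove Theorem 2 we compare three training sets. The set ${\cal D}_0$ has fair labels. The set ${\cal D}_F$ has bias $cF(U^T{\bf x})$, with $U$ a uniformly random $N\times k$ frame. The set ${\cal D}_f$ has bias $cf({\bf w}\cdot{\bf x})$. We may rescale the coefficients in (\ref{eq.split}) so that all $|h_{li}|$ and $|h'_{lj}|$ are at most one.

Given a sub-parity example with set $T$, choose a term $l$ of $F$ uniformly at random. If $T_l\ne T$, output a Gaussian pattern with a fair label. If $T_l=T$, apply (\ref{eq.lift}), using $h_{li}$ throughout block $i$ for $i\in T$ and the zero function on the other blocks. Then multiply the label by a sign whose mean is a fixed small multiple of $a_l$. The resulting bias is a fixed positive multiple of $F(x_{1,i_1},\dots,x_{k,i_k})$, and for small $c$ we can adjust that multiple to be $c$. Pad the patterns with Gaussian coordinates up to dimension $N$, and apply a common random rotation. Sub-parity examples are mapped to ${\cal D}_F$, and examples with fair labels to ${\cal D}_0$.

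For the second comparison, draw one Gaussian coordinate $z$ ourselves for each example. With probability $1/2$, output a Gaussian pattern containing this coordinate, and a label of bias $2cf(z)$. Otherwise proceed as above with the terms of $G$, so as to obtain the bias $-2cG(z,x_{1,i_1},\dots,x_{k-1,i_{k-1}})$. This is possible because $b_l(z)$ is known. Pad and rotate again. Sub-parity examples now give the bias $c(f-G)=cF$ on a uniformly random frame, that is, ${\cal D}_F$. Examples with fair labels give ${\cal D}_f$.

A test that separates ${\cal D}_f$ from ${\cal D}_0$ separates one of them from ${\cal D}_F$ with at least half the advantage. This proves the first assertion. The second follows from Lemma 1, since a learner running in time $O(N^C)$ reads $O(N^C)$ examples.

\section{Optimization of the frequency}
\label{sec:opt}

Raising the frequency widens the hard phase but makes the rule steeper. Balancing the two effects gives a lower bound for the class of all Lipschitz rules.

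\medskip
\noindent{\bf Corollary.} {\it Assume Hypothesis A. For every $C$ there is $\kappa>0$ such that, for all small $\epsilon$, some 1-Lipschitz rule independent of $N$ has the following properties. Exhaustive search comes within $\epsilon$ of the smallest generalization error at $\alpha=O(\epsilon^{-2}\log(1/\epsilon))$. A learner that runs in time $O(N^C)$ and does so with probability at least $1/2$ needs $\alpha\ge e^{\kappa/\epsilon^2}$.}
\medskip

We may take $C\ge2$. Choose $K\ge3$ and $\eta$ so that ${\rm PAR}(K,\eta)$ is $(C+1)$-hard; smaller $K$ cannot occur, as those problems are solved in time $\tilde O(N^2)$. Put
\[
c=10\epsilon,\qquad\omega=\eta4^{-K}/c,\qquad p=cf_{K,\omega}.
\]
For small $\epsilon$, (\ref{eq.close}) shows that $p$ is 1-Lipschitz and that
\[
\E|f_{K,\omega}|\ge\E\sin^2\omega z-\Delta\ge0.4 .
\]
The smallest generalization error, $(1-\E|p|)/2$, is therefore at most $1/2-2\epsilon$. A successful learner has $\epsilon_g\le1/2-\epsilon$, so (\ref{eq.main}) forces $\alpha\ge e^{\omega^2/K}/16$. The bound for exhaustive search is Theorem 1(c) with $\varepsilon=1/900$.

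Under Hypothesis B, Theorem 2 shows more: for every $C$ there is a Lipschitz rule for which no number of examples is enough in time $O(N^C)$.

\section{Discussion}
\label{sec:disc}

Building a periodic rule from $K$ coordinates, each of frequency $\omega/\sqrt K$, is an idea from the sparse lattice reduction of~\cite{GVV}. There the deviation from the target is made negligible over the whole training set, which costs $\omega^2\gtrsim K\log(NM)$. Here the deviation stays constant for each example, and an observer who knew the $K$ directions would detect it at once. It is harmless because the $K-1$ directions orthogonal to the teacher are random, and locating them would take of order $N$ bits. The condition becomes $\omega^2\gtrsim K\log\alpha$.

Two exact properties are needed for this. The bias averaged over the orthogonal directions must equal the target rule, and the deviation must have no component linear in those directions. The first fixes the small terms in (\ref{eq.f}), and the second follows from the symmetry of $F$. The small terms cannot simply be dropped. The pure sine has nonzero average stability, so Hebb's rule finds a small positive overlap at every $\alpha$.

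Since $f_{K,\omega}$ is odd, the vectors $\tau{\bf x}$ contain all the information about the teacher. Their density is the Gaussian one multiplied by $1+p({\bf w}\cdot{\bf x})$. Theorem 1 therefore also applies to the unsupervised search for a non-Gaussian direction~\cite{RVdB,DKS}.

Our results fall short of the full prediction in three respects. First, for each fixed rule they exclude time $N^C$, where $C$ grows with the order of flatness. This is the right form when the examples are unlimited, but at fixed $\alpha$ one expects exponential time to be necessary. Second, the noise, although independent of $N$, is strong, and the noise-free reversed wedge of~\cite{RG} is not covered. Third, for a fixed rule we reach every $\alpha$ only under Hypothesis B, which we do not know how to derive from Hypothesis A.

\section{Conclusion}

If sparse parities with noise are hard, then hard phases exist in the thermodynamic limit, for explicit rules that do not depend on the dimension. The odd moments of the stabilities may determine the teacher at small $\alpha$, and yet remain out of reach of every cost function and every algorithm running in time $N^C$, up to exponentially larger $\alpha$.

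It remains to obtain superpolynomial hardness for a single fixed rule, and to remove the label noise. It would also be interesting to treat rules with a small nonzero average stability, where the hard phase is expected to end at a finite $\alpha$.

\section{Appendix}

{\it Proof of Lemma 1.} Choose $r\ge1$ with $p_r\ne0$. Run the learner on $M$ examples and keep the others aside. On a fresh example, $\tau\He_r(\hat{\bf w}\cdot{\bf x})$ has mean $R^rp_r$ and variance at most $r!$. The product of $\tau$ and the classifier's output has mean $1-2\epsilon_g$. With fair labels both means vanish. Accept if the first empirical mean exceeds $\rho^r|p_r|/2$ in absolute value, or if the second exceeds $\rho$. By Chebyshev's inequality, the acceptance probability is at least $\pi_N-o(1)$ under the rule, and $o(1)$ with fair labels.

\medskip
{\it Proof of Lemma 2.} We use the second moment method, as in spiked matrix models~\cite{PWBM}. Put ${\bf w}=U(1,\dots,1)^T/\sqrt K$, which is uniform on the sphere. It is enough to bound the distance conditionally on ${\bf w}$.

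Write $F$ as a function of $z$ and of $d=K-1$ orthonormal coordinates ${\bf t}$ perpendicular to the diagonal. Then ${\bf t}=V^T{\bf x}$, where $V$ is a uniformly random $d$-frame in ${\bf w}^\perp$. Let $g(z,{\bf t})=F-p(z)$. By definition $\E[g\,|\,z]=0$. The vector $\E[(x_1,\dots,x_K)F\,|\,z]$ is invariant under permutations, hence parallel to the diagonal. It follows that $\E[{\bf t}\,g\,|\,z]=0$. Thus, for almost every $z$, the Hermite expansion of $g(z,\cdot)$ starts at degree two or higher.

Given $V$, the likelihood ratio of one example with respect to the rule $p$ is
\[
\ell_V=1+\frac{\tau\,g(z,V^T{\bf x})}{1+\tau p(z)} .
\]
For two frames $V,V'$, averaging over an example of the rule $p$ gives $\E[\ell_V\ell_{V'}]=1+\lambda$, with
\[
\lambda=\E\,\frac{g(z,V^T{\bf x})\,g(z,V'^T{\bf x})}{1-p(z)^2}.
\]
The vectors $V^T{\bf x}$ and $V'^T{\bf x}$ are standard Gaussian, independent of $z$, and have cross-covariance $\Theta=V^TV'$, with $\|\Theta\|\le1$. Hermite components of different degrees are uncorrelated. Those of degree $r$ are paired through $\Theta^{\otimes r}$, whose operator norm is $\|\Theta\|^r$. As only $r\ge2$ occurs and $|p|\le1/2$,
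\[
|\lambda|\le\tfrac43\,\delta\,\|\Theta\|^2\le\tfrac43\,\delta\sum_{i,j}\Theta_{ij}^2 .
\]

The chi-square divergence between the two training sets satisfies $1+\chi^2=\E(1+\lambda)^M$, with $V$ and $V'$ independent. Each $\Theta_{ij}$ is distributed as one coordinate of a uniform unit vector in $\mathbb{R}^{N-1}$. Its even moments are therefore at most those of a centered Gaussian of variance $1/(N-1)$. By convexity of the exponential,
\[
1+\chi^2\le\E\exp\left(\tfrac43M\delta\,d^2\,\Theta_{11}^2\right)\le(1-u)^{-1/2},
\qquad u=\frac{8M\delta d^2}{3(N-1)},
\]
provided $u<1$. If $u\le1/2$ this gives $\chi^2\le u$, and the total variation distance is at most $\sqrt u/2$. If $u>1/2$ it is at most $1\le\sqrt{2u}$. In both cases the claim follows from $2u\le9K^2\alpha\delta$.

\medskip
{\it Proof of Theorem 1(c).} Take a net of the unit sphere with mesh $\sqrt\varepsilon/2\omega$ and at most $(5\omega/\sqrt\varepsilon)^N$ points. Let $\hat{\bf w}$ be the point ${\bf v}$ of the net that maximizes the empirical mean of $\tau\sin(\omega\,{\bf v}\cdot{\bf x})$. By (\ref{eq.close}), at a point of overlap $R$ the expectation of this quantity is within $c\Delta$ of
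\[
\frac c2\left(e^{-\omega^2(1-R)}-e^{-\omega^2(1+R)}\right).
\]
The point nearest to ${\bf w}$ has $\omega^2(1-R)\le\varepsilon/8$, so its expectation is at least $c(1/2-\varepsilon/16-3\Delta/2)$. Any point with $\omega^2(1-R)>\varepsilon$ has expectation at most $c(1/2-\varepsilon/4+\Delta)$. The gap is at least $c\varepsilon/8$.

By Hoeffding's inequality, all the empirical means are within $c\varepsilon/20$ of their expectations, except with probability at most
\[
2\,(5\omega/\sqrt\varepsilon)^N\,e^{-Mc^2\varepsilon^2/800}\longrightarrow0 .
\]
Hence $1-R\le\varepsilon/\omega^2$. The excess error of the classifier ${\rm sign}\,p(\hat{\bf w}\cdot{\bf x})$ is at most
\[
\E|p(\hat{\bf w}\cdot{\bf x})-p({\bf w}\cdot{\bf x})|\le2c\omega\,\|\hat{\bf w}-{\bf w}\|\le3c\sqrt\varepsilon .
\]

\medskip
{\it Proof of Lemma 3.} Write $k=2m-1$. We prove a polynomial identity, transfer it to Laurent polynomials, and then read it as an identity between trigonometric functions.

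{\it The basis.} Each minor of a matrix is an analytic function on the connected group $SO(k)$, and is not identically zero there. Rational matrices are dense in this group, by the Cayley transform. So there is a rational orthogonal matrix with no vanishing minor. Let ${\bf e}_0,\dots,{\bf e}_{k-1}$ be its rows, and choose an integer $q>0$ such that the ${\bf v}_j=q\,{\bf e}_j$ are integer vectors. Let $L$ be the absolute value of the product of all minors of the matrix with rows ${\bf v}_j$.

{\it The polynomial identity.} In $\mathbb{C}[s_1,\dots,s_k]$ put $\ell_j={\bf v}_j\cdot{\bf s}$. Let $J_0$ be the ideal generated by the products of $m$ distinct variables $s_i$, and by the products $\ell_T=\prod_{j\in T}\ell_j$ with $T\subset\{1,\dots,k-1\}$ and $|T|=m$. We claim that $J_0$ contains every monomial of degree $k$.

We use downward induction on the number $a$ of distinct variables in the monomial. For $a\ge m$ the claim is immediate. Otherwise the monomial is $g\prod_{i\in A}s_i$, where $|A|=a\le m-1$ and $g$ is a monomial of degree $k-a\ge m$ in the variables of $A$. Let $\ell_j^A$ be $\ell_j$ with the other variables set to zero. Any $a$ of these forms are linearly independent.

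Take $m+a-1\le k-1$ of them. Their products $\ell_T^A$, $|T|=m$, are a basis of the forms of degree $m$ in $a$ variables, by a classical interpolation argument. Indeed, there are as many products as the dimension of that space. At a nonzero common zero of the $a-1$ forms outside $T$, the product $\ell_T^A$ is the only one that does not vanish.

Hence $g=\sum_Tg_T\,\ell_T^A$, with $g_T$ homogeneous of degree $k-a-m$. Every monomial of $\ell_T-\ell_T^A$ contains a variable outside $A$. So, modulo $J_0$, our monomial is a combination of monomials of degree $k$ with more than $a$ distinct variables. This proves the claim.

{\it The Laurent identity.} In $\mathbb{C}[X_1^{\pm1},\dots,X_k^{\pm1}]$ write $X^{\bf a}=\prod_iX_i^{a_i}$. Let $J$ be the ideal generated by
\begin{equation}
\label{eq.gen}
\prod_{i\in T}(X_i-1),\quad T\subset\{1,\dots,k\},
\qquad\text{and}\qquad
\prod_{j\in T}(X^{{\bf v}_j}-1),\quad T\subset\{1,\dots,k-1\},
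\end{equation}
with $|T|=m$ in both cases. Put $Y=X^{L{\bf v}_0}$. We claim that
\begin{equation}
\label{eq.null}
(Y-1)^k\in J .
\end{equation}

In a Noetherian ring, membership in an ideal can be checked in the completion at each maximal ideal. Only the common zeros $X^0$ of (\ref{eq.gen}) need to be considered. At such a point, the set $A=\{i:X_i^0\ne1\}$ has at most $m-1$ elements. Also $(X^0)^{{\bf v}_j}=1$ for at least $(k-1)-(m-1)=m-1$ indices $j\ge1$. Any $|A|$ of these relations form a nonsingular integer system in the exponents, whose determinant divides $L$. Therefore $(X_i^0)^L=1$ for all $i$, and $Y-1$ vanishes at $X^0$.

Identify the completion at $X^0$ with $\mathbb{C}[[{\bf s}]]$ through $X_i=X_i^0e^{s_i}$. Each $X_i-1$ is either a unit or a unit times $s_i$, so it divides $s_i$. Likewise $X^{{\bf v}_j}-1$ divides $\ell_j$. The completed ideal thus contains $J_0$, and hence every power series that vanishes to order $k$. One of these is $(Y-1)^k$, which proves (\ref{eq.null}).

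{\it Back to functions.} Let $E_{\bf u}({\bf x})=\exp(i{\bf u}\cdot{\bf x}+\|{\bf u}\|^2/2)$. This function is bounded, has Gaussian mean one, and factorizes in every orthonormal basis. Map Laurent polynomials linearly to functions on $\mathbb{R}^k$ by
\[
X^{\bf a}\longmapsto E_{\beta{\bf a}},\qquad\beta=\nu/(Lq).
\]
Then $Y^j\mapsto e^{ij\nu z+j^2\nu^2/2}$, so (\ref{eq.trig}) is the image of $P(Y)=\sum_jf_je^{-j^2\nu^2/2}Y^j$. Moreover
\[
\E[f\He_r]=(i\nu)^r\,\Big(Y\frac{d}{dY}\Big)^rP\,\Big|_{Y=1}.
\]
Flatness to order $k$ means that $(Y-1)^k$ divides $P$. By (\ref{eq.null}), $P$ is a finite linear combination of the generators (\ref{eq.gen}) multiplied by monomials $X^{\bf a}$.

With $t_0=z$ and $u_j=\beta\,{\bf a}\cdot{\bf e}_j$, a term of the second kind is mapped to
\[
\prod_{j\in T}\left[E_{u_j+\beta q}(t_j)-E_{u_j}(t_j)\right]\ \prod_{j\notin T}E_{u_j}(t_j),
\]
where the last product includes $j=0$. Each factor with $j\in T$ has mean zero. Write each factor with $j\notin T$, $j\ne0$, as $1$ plus a function of mean zero, and expand. Every resulting term is a bounded function of $z$ times a product of at least $m$ bounded functions of mean zero, in distinct variables $t_j$. The terms of the first kind are treated in the same way in the variables $x_i$. Splitting all factors into real and imaginary parts, and taking the real part of the identity, gives (\ref{eq.split}).

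\end{document}
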